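\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbf R}
\newcommand{\X}{\mathcal X}
\newcommand{\D}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cS}{\mathcal S}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\xs}{x^\star}
\newcommand{\hx}{\widehat x}
\newcommand{\hW}{\widehat W}
\newcommand{\proj}{\operatorname{proj}_{\X}}
\newcommand{\Sol}{\mathtt{Sol}}
\newcommand{\Mean}{\mathtt{Mean}}
\newcommand{\res}{\operatorname{res}}

\title{Efficient Stochastic Approximation with Decision-Dependent Distributions: The Optimal Number of Deployments}
\author{Claude}
\date{Autonomous unpublished manuscript}

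\begin{document}
\maketitle

\begin{abstract}
Cutler, D\'iaz, and Drusvyatskiy showed that averaged stochastic approximation estimates the equilibrium of a decision-dependent problem with the optimal asymptotic covariance. Their method deploys a new decision for every sample. We obtain the same limit theorem along a single trajectory that makes only $\log_\kappa\log n+O(1)$ deployments during its first $n$ samples, where $\kappa=\max_{m\ge1}(1+m/2)^{1/(d+m)}$ in dimension $d$. The result extends to equilibria on the boundary of the feasible set. We also prove a matching lower bound: no root-$n$ consistent procedure improves the constant $\kappa$. Among procedures that are almost surely root-$n$ accurate up to logarithms, the count is optimal up to a bounded additive term.
\end{abstract}

\section{Introduction}

A learning rule that is put into use often changes the data it will later see. In performative prediction \cite{PZMH}, this is modeled by a distribution $\D_x$ that depends on the deployed decision $x$. The learner then spends two resources. It draws samples, which may be cheap, and it deploys decisions, which means changing a price or a lending rule and waiting for a population to react.

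We work in the model of Cutler, D\'iaz, and Drusvyatskiy \cite{CDD}. Given a closed convex set $\X\subset\R^d$ and a map $G(x,z)$, such as the gradient of a loss, the task is to estimate the \emph{equilibrium point} $\xs$ defined by
\[
0\in R(\xs)+N_\X(\xs),\qquad R(x):=\EE_{z\sim\D_x}G(x,z).
\]
They study the stochastic forward-backward method
\begin{equation}\tag{SFB}
z_t\sim\D_{x_t},\qquad x_{t+1}=\proj\big(x_t-\eta_tG(x_t,z_t)\big).
\end{equation}
Suppose that $\xs$ is an interior point and that $\nabla R$ is Lipschitz near it. Their main theorem states that, under monotonicity and moment conditions, the average iterate satisfies
\begin{equation}\label{eq:clt}
\sqrt n(\bar x_n-\xs)\leadsto\mathsf N(0,W^{-1}\Sigma W^{-\top}).
\end{equation}
Here $W=\nabla R(\xs)$, and $\Sigma$ is the covariance of $G(\xs,z)$ under $\D_{\xs}$. They show that this limit is locally minimax optimal. However, SFB makes $n$ deployments to collect $n$ samples, and \cite[Section~1.1]{CDD} leaves open how the two costs should be balanced. We determine how many deployments the optimal limit requires.
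\begin{center}
\fbox{Efficiency at all times costs $\log_\kappa\log n$ deployments, for an explicit optimal base $\kappa$.}
\end{center}

\subsection{Summary of Main Results}

Let $K_n$ be the number of changes of decision up to time $n$. Suppose that $R$ agrees with its linearization at $\xs$ up to $O(\|x-\xs\|^s)$ for some $s\in(1,2]$, and set
\begin{equation}\label{eq:kappa}
\omega=1-\frac1s,\qquad \kappa=\kappa(d,\omega)=\max_{m\in\{1,2,\dots\}}(1+m\omega)^{1/(d+m)}.
\end{equation}
The setting of \cite{CDD} corresponds to $\omega=1/2$. We also treat affine $R$, for which we put $\omega=1$.

\begin{theorem}[Asymptotic normality, informal; see Theorem~\ref{thm:upper}]
Let $R$ be strongly monotone and Lipschitz. There is a procedure, which uses $\omega$ but no time horizon and no other constant of $R$, such that
\[
K_n\le\log_\kappa\log n+O(1)\quad\text{and}\quad\|\hx_n-\xs\|=o(n^{-1/2}\log n)\qquad\text{almost surely}.
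\]
If $\xs$ is interior, its estimates $\hx_n$ satisfy \eqref{eq:clt}. For any location of $\xs$, they agree up to $o_\PP(n^{-1/2})$ with the solution of the linearized problem perturbed by the average noise.
\end{theorem}

\begin{theorem}[Deployment optimality, informal; see Theorem~\ref{thm:lower}]
There is a distribution over problems with quadratic loss and Gaussian data such that, for every procedure and almost every problem, the following hold.
\begin{enumerate}[label=(\roman*)]
\item Error $n^{-1/2+o(1)}$ in probability forces $K_n\ge(1-o_\PP(1))\log_\kappa\log n$.
\item Error $n^{-1/2}(\log n)^{O(1)}$ almost surely forces $K_n\ge\log_\kappa\log n-O(1)$ almost surely.
\end{enumerate}
\end{theorem}

For $\omega=1/2$ and $d=1,2,3$, the base $\kappa$ equals $2^{1/3}$, $(5/2)^{1/5}$, and $3^{1/7}$. Thus a scalar problem costs $3\log_2\log n$ deployments. For each fixed $\omega$, we have $1/\log\kappa\sim d/\log d$ as $d\to\infty$.

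The formula for $\kappa$ has the following interpretation. At time $N$, one can spend $d$ brief deployments on finite differences and learn $W$ to accuracy $N^{-\omega/2}$. With this estimate, each Newton step gives a decision that can be kept while the sample size grows by a factor $N^\omega$. Hence $d+m$ deployments lead from time $N$ to time $N^{1+m\omega}$. The main point of the lower bound is that a deployment cannot serve both purposes. If the estimate stays accurate throughout a long deployment, then that deployment reveals almost nothing new about $W$.

The results have some limits. They are asymptotic in $n$, and we have not tuned the logarithmic factors in the algorithm. As in \cite{CDD}, one trajectory must serve all sample sizes, so the lower bound does not cover designs built for a single known $n$. Finally, for classes between the affine maps and those with Lipschitz Jacobian, such as analytic maps, we only locate the optimal base between $\kappa(d,1/2)$ and $\kappa(d,1)$.

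\subsection{Related Work}

\paragraph{Deployments in performative prediction.}
Mendler-D\"unner et al.\ \cite{MPZH} introduced lazy deployment. Drusvyatskiy and Xiao \cite{DX} preserved the order of the sample complexity with logarithmically many deployments. Farina and Perdomo \cite{FP} find $\varepsilon$-stable mixtures with $\widetilde O(d\log(1/\varepsilon))$ deployments for arbitrary distribution maps, and show that this is nearly optimal in that generality. These works do not aim at the optimal covariance. The central limit theorems of \cite{Gao,ZHZ} hold after a fixed number of deployments, but they are centered at the population iterate, which in general differs from $\xs$.

\paragraph{Stochastic approximation and Newton methods.}
Averaging is analyzed in \cite{PJ}. Efficient procedures that estimate the Jacobian by finite differences go back to Venter \cite{Venter} and Ruppert \cite{Ruppert}; they move at every step. Our algorithm combines this idea with two deterministic ones. The first is the Newton step for variational inequalities \cite{Josephy}. The second is the reuse of one Jacobian for an optimized number of steps \cite{Shamanskii,Brent}, whose order per evaluation is the expression \eqref{eq:kappa} with $\omega=1$. For static constrained problems, the limit we obtain at the boundary is that of sample average approximation \cite{KR}; see \cite{DR,DDJ} for online methods under nondegeneracy conditions.

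\paragraph{Doubly logarithmic complexity.}
In stochastic bandits with a known horizon, $O(\log\log n)$ switches suffice for nearly minimax regret \cite{CDS}. For noiseless scalar root finding, perturbations that vanish at the queries appear in \cite{BWW}, and Gaussian priors in \cite{NRW}. We use both devices. Our lower bound is nevertheless statistical in nature. Without noise, $d+1$ evaluations determine an affine map. For smooth maps, the secant method with iterates in general position has order $\tau$, where $\tau^{d+1}=\tau^d+1$ \cite{OR}. This order exceeds $\kappa$, since $\tau^{d+m}>1+m$.

\subsection{Outline}
Sections~\ref{sec:notation} and~\ref{sec:background} fix the notation and the assumptions. Section~\ref{sec:upper} gives the algorithm and its limit theorem, and Section~\ref{sec:lower} proves the lower bound. Routine estimates are proved in the appendices.

\section{Notation and Definitions}\label{sec:notation}

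We write $\|\cdot\|$ for the Euclidean and operator norms, $N_\X$ for the normal cone, and $\leadsto$ for convergence in distribution. The letters $c,C$ denote positive constants that may change from line to line. In almost sure statements, the constants in $O(\cdot)$ may depend on the sample path.

A map $A\colon\X\to\R^d$ is \emph{$\mu$-strongly monotone} if $\mu>0$ and $\langle A(x)-A(x'),x-x'\rangle\ge\mu\|x-x'\|^2$ on $\X$. If $A$ is also continuous, then $0\in A(x)+N_\X(x)$ has a unique solution, denoted $\Sol(A)$. For an affine map that is not strongly monotone, we let $\Sol(A)$ be a fixed point of the set $\X$ chosen in advance.

\begin{definition}[Procedure]
A \emph{procedure} chooses decisions $x_1,x_2,\ldots\in\X$, observes $z_t\sim\D_{x_t}$ conditionally on the past, and reports estimates $\hx_n$. Both $x_{n+1}$ and $\hx_n$ are measurable with respect to the $\sigma$-algebra $\cF_n$ generated by $z_1,\dots,z_n$ and an independent random seed. Its \emph{deployment count} is
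\[
K_n=\#\{t\le n: x_{t+1}\ne x_t\}.
\]
A \emph{run} is a maximal interval of times on which the decision is constant.
\end{definition}

\section{Background and Assumptions}\label{sec:background}

Let $\X\subset\R^d$ be closed and convex with nonempty interior, let $\{\D_x\}_{x\in\X}$ be a Markov kernel, and let $G$ be measurable. Write $\xi_x(z)=G(x,z)-R(x)$ for the noise and $\EE_x$ for expectation under $\D_x$.

\begin{assumption}[Mean field]\label{as:mean}
The map $R$ is $\mu$-strongly monotone and $\Lambda$-Lipschitz on $\X$. With $\xs=\Sol(R)$, there is a matrix $W$ such that the remainder $R(x)-R(\xs)-W(x-\xs)$ satisfies one of the following conditions.
\begin{enumerate}[label=(\roman*)]
\item \textbf{(H\"older case)} It is $O(\|x-\xs\|^s)$ as $x\to\xs$ in $\X$, where $s\in(1,2]$. Then $\omega=1-1/s$.
\item \textbf{(Affine case)} It vanishes. Then $\omega=1$.
\end{enumerate}
\end{assumption}

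\begin{assumption}[Noise]\label{as:noise}
There is a constant $\sigma$ such that the following hold.
\begin{enumerate}[label=(\roman*)]
\item \textbf{(Variance bound)} $\EE_x\|\xi_x\|^2\le\sigma^2(1+\|x-\xs\|)^2$ for all $x\in\X$.
\item \textbf{(Covariance)} $\EE_x[\xi_x\xi_x^\top]\to\Sigma:=\EE_{\xs}[\xi_{\xs}\xi_{\xs}^\top]$ as $x\to\xs$.
\item \textbf{(Uniform integrability)} $\limsup_{x\to\xs}\EE_x[\|\xi_x\|^2\mathbf 1_{\{\|\xi_x\|\ge N\}}]\to0$ as $N\to\infty$.
\end{enumerate}
\end{assumption}

The hypotheses of \cite[Section~4]{CDD} imply Assumption~\ref{as:mean} with $s=2$. That paper imposes its variance and integrability conditions along the SFB iterates. Since our method visits other points, we state them as conditions on the problem. Under the Lipschitz hypotheses of \cite{CDD}, condition (ii) follows from (iii) by the covariance lemma in its final appendix.

We will use three elementary facts, proved in Appendix~\ref{app:upper}. Define the residual $\res(p,y)=\|p-\proj(p-y)\|$, which is $1$-Lipschitz in $y$.

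\begin{lemma}[Stability]\label{lem:stab}
Suppose that Assumption~\ref{as:mean} holds.
\begin{enumerate}[label=(\roman*)]
\item If $A$ is continuous and $\mu'$-strongly monotone, and $0\in A'(x')+N_\X(x')$, then
\[
\|\Sol(A)-x'\|\le\|A(x')-A'(x')\|/\mu'.
\]
\item We have $c\|p-\xs\|\le\res(p,R(p))\le C\|p-\xs\|$ for all $p\in\X$.
\item We have $\langle Wv,v\rangle\ge\mu\|v\|^2$ for all $v\in\R^d$.
\end{enumerate}
\end{lemma}

In particular, the solution map of the linearized problem,
\[
\cS(v):=\Sol\big(x\mapsto R(\xs)+v+W(x-\xs)\big),
\]
is well defined and $\mu^{-1}$-Lipschitz, with $\cS(0)=\xs$. If $\xs$ is interior, then $\cS(v)=\xs-W^{-1}v$ for small $v$.

\section{Convergence and Asymptotic Normality with Few Deployments}\label{sec:upper}

The algorithm works in cycles of deterministic length. Let $m$ attain the maximum in \eqref{eq:kappa}. Set $b_1=3$ and
\[
\ell_j=\log b_j,\qquad \rho_j=\frac{b_j^{-(1-\omega)/2}}{\ell_j},\qquad Q_j=\Big\lceil\frac{b_j^{\omega}}{\ell_j^{8}}\Big\rceil,\qquad b_{j+1}=\max\Big\{2b_j,\Big\lceil\frac{b_jQ_j^m}{\ell_j}\Big\rceil\Big\}.
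\]
We write $\Mean(x,N)$ for the average of $G(x,z)$ over $N$ fresh samples from $\D_x$.

Finite differences must stay inside $\X$. Fix affinely independent points $q_0,\dots,q_d\in\X$. For $p\in\X$, let $U(p)$ be the matrix whose columns are $d$ of the vectors $q_i-p$, chosen to maximize the absolute determinant. With suitable signs, the $d+1$ candidate determinants sum to $\det[q_1-q_0,\dots,q_d-q_0]\ne0$. Hence $U(p)$ and $U(p)^{-1}$ are bounded on bounded sets. By convexity, $p+\rho U(p)e_i\in\X$ for $\rho\in[0,1]$.

\begin{algorithm}[ht]
\caption{Lazy Newton method with averaging}\label{alg}
\textbf{Input:} $\omega$ and $q_0,\dots,q_d$. Set $p=q_0$ and $y=0$.

\textbf{Cycle} $j\ge1$, with $(b,\ell,\rho,Q)=(b_j,\ell_j,\rho_j,Q_j)$:
\begin{enumerate}
\item \emph{Safeguard.} If $\res(p,y)\le\rho$, draw $b$ samples at $p$ and set $p_0=p$. Otherwise \emph{restart}: run $b$ steps of SFB from $q_0$ with step size $\ell^2/b$, and let $p_0$ be the last iterate.
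\item \emph{Probes.} Let $U=U(p_0)$. Compute $y_0=\Mean(p_0,b)$ and then $y^{(i)}=\Mean(p_0+\rho Ue_i,b)$ for $i=1,\dots,d$. Set
\[
\hW=\rho^{-1}\big[y^{(1)}-y_0,\dots,y^{(d)}-y_0\big]U^{-1}.
\]
\item \emph{Newton steps.} For $i=1,\dots,m$, set
\[
p_i=\Sol\big(x\mapsto y_{i-1}+\hW(x-p_{i-1})\big),\qquad y_i=\Mean(p_i,bQ^i).
\]
Mark the times $t$ of these samples and put $\hW_t=\hW$. Finally, set $(p,y)=(p_m,y_m)$.
\end{enumerate}
\textbf{Output at time} $n$: with $M_n$ the set of marked times up to $n$, report $\hx_n=\Sol(\widehat R_n)$, where
\[
\widehat R_n(x)=\frac1{|M_n|}\sum_{t\in M_n}\big(G(x_t,z_t)+\hW_t(x-x_t)\big).
\]
If $M_n$ is empty, report $q_0$.
\end{algorithm}

Write $\xi_t=\xi_{x_t}(z_t)$ and $\bar\xi_n=\frac1n\sum_{t\le n}\xi_t$.

\begin{theorem}[Asymptotic normality]\label{thm:upper}
Under Assumptions~\ref{as:mean} and~\ref{as:noise}, Algorithm~\ref{alg} has the following properties.
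\begin{enumerate}[label=(\roman*)]
\item \textbf{(Deployments)} Almost surely, $K_n\le\log_\kappa\log n+O(1)$.
\item \textbf{(Convergence)} Almost surely, $x_n\to\xs$ and $\|\hx_n-\xs\|=o(n^{-1/2}\log n)$.
\item \textbf{(Expansion)} We have $\hx_n=\cS(\bar\xi_n)+o_\PP(n^{-1/2})$ and $\sqrt n\,\bar\xi_n\leadsto Z\sim\mathsf N(0,\Sigma)$.
\end{enumerate}
Consequently, $\sqrt n(\hx_n-\xs)\leadsto\cS'(0;Z)$ whenever $\cS$ is directionally differentiable at zero. In particular, if $\xs$ is interior, then
\begin{equation}\label{eq:linear}
\sqrt n(\hx_n-\xs)=-W^{-1}\sqrt n\,\bar\xi_n+o_\PP(1)\leadsto\mathsf N(0,W^{-1}\Sigma W^{-\top}).
\end{equation}
\end{theorem}

The method also retains local minimax optimality. We recall the relevant results of \cite[Section~5]{CDD}, which hold under that section's boundedness, smoothness, and interiority hypotheses. For small $u\in\R^d$, let $\D^u_x$ have density $1+u^\top\xi_x$ with respect to $\D_x$, and let $\xs_u$ be the resulting equilibrium. Consider a nonrandomized procedure whose decisions converge to $\xs$ almost surely under $\D$. Let $P_{n,u}$ be the law of its first $n$ samples under $\D^{u/\sqrt n}$. Then
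\begin{equation}\label{eq:lan}
\log\frac{dP_{n,u}}{dP_{n,0}}=\sqrt n\,u^\top\bar\xi_n-\tfrac12u^\top\Sigma u+o_{P_{n,0}}(1),\qquad \xs_u=\xs-W^{-1}\Sigma u+o(\|u\|).
\end{equation}
Moreover, all estimators and all symmetric, quasiconvex, lower semicontinuous $\mathcal L\ge0$ satisfy
\begin{equation}\label{eq:lam}
\sup_{\mathcal I\subset\R^d\text{ finite}}\ \liminf_{n\to\infty}\ \max_{u\in\mathcal I}\ \EE_{P_{n,u}}\mathcal L\big(\sqrt n(\hx_n-\xs_{u/\sqrt n})\big)\ge\EE\,\mathcal L(W^{-1}Z).
\end{equation}

\begin{corollary}[Local minimax optimality]
Suppose that Assumptions~\ref{as:mean} and~\ref{as:noise} and the hypotheses of \cite[Section~5]{CDD} hold. Then Algorithm~\ref{alg} attains equality in \eqref{eq:lam} whenever $\mathcal L$ is also bounded and continuous.
\end{corollary}
\begin{proof}
We argue as \cite{CDD} does for SFB. By Theorem~\ref{thm:upper}(ii), the expansions \eqref{eq:lan} apply. Together with \eqref{eq:linear} and Le Cam's third lemma \cite[Example~6.7]{vdV}, the first gives $\sqrt n(\hx_n-\xs)\leadsto\mathsf N(-W^{-1}\Sigma u,W^{-1}\Sigma W^{-\top})$ under $P_{n,u}$. By the second, centering at $\xs_{u/\sqrt n}$ removes the mean. Hence each expectation on the left of \eqref{eq:lam} converges to the right side.
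\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

The next two lemmas are proved in Appendix~\ref{app:upper}.

\begin{lemma}[Schedule]\label{lem:schedule}
We have $\log\ell_j=j\log(1+m\omega)+O(1)$ and $|M_n|/n\to1$. For large $j$, we have $b_{j+1}=b_j^{1+m\omega+o(1)}$ and $b_{j+1}\le b_jQ_j^m$, and every time $t$ in the $i$th Newton batch of cycle $j$ satisfies $t\le Cb_jQ_j^i$.
\end{lemma}

\begin{lemma}[Sampling errors]\label{lem:errors}
Almost surely, the following hold in all but finitely many cycles. A restart, if it occurs, returns a point with $\|p_0-\xs\|\le\rho$. Every call to $\Mean$ satisfies
\begin{equation}\label{eq:batch}
\|\Mean(x,N)-R(x)\|\le\ell N^{-1/2}(1+\|x-\xs\|).
\end{equation}
\end{lemma}

In Steps 1--3, we fix a sample path as in Lemma~\ref{lem:errors} and a sufficiently late cycle $j$.

\paragraph{Step 1 (The Jacobian estimate).}
We first show that $\|p_0-\xs\|\le C\rho$. After a restart, this is part of Lemma~\ref{lem:errors}. Otherwise $p_0=p$ and $\res(p,y)\le\rho$, where $y$ is a mean of at least $b$ samples from the preceding cycle. Then Lemma~\ref{lem:stab}(ii) and \eqref{eq:batch} give
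\[
c\|p-\xs\|\le\rho+\ell b^{-1/2}(1+\|p-\xs\|).
\]
The claim follows because $\ell b^{-1/2}=o(\rho)$.

All probes therefore lie within $C\rho$ of $\xs$. On this ball, the remainder in Assumption~\ref{as:mean} is at most $Cb^{-\omega/2}\|x-\xs\|$, since $\rho^{s-1}\le b^{-\omega/2}$ in the H\"older case. Hence
\[
\|\hW-W\|\le C\big(b^{-\omega/2}+\ell b^{-1/2}/\rho\big)\le C\ell^2b^{-\omega/2}.
\]
By Lemma~\ref{lem:stab}(iii), the affine maps in the Newton steps are $(\mu/2)$-strongly monotone. Define the bias $\delta(x)=R(x)+\hW(\xs-x)-R(\xs)$. On the same ball,
\begin{equation}\label{eq:bias}
\|\delta(x)\|\le C\ell^2b^{-\omega/2}\|x-\xs\|\le C\ell^{-2}Q^{-1/2}\|x-\xs\|.
\end{equation}

\paragraph{Step 2 (The Newton steps).}
Lemma~\ref{lem:stab}(i), with $A'=R$ and $x'=\xs$, gives
\[
\|p_i-\xs\|\le\tfrac2\mu\big(\|\delta(p_{i-1})\|+\|y_{i-1}-R(p_{i-1})\|\big).
\]
The first inequality in \eqref{eq:bias} yields $\|\delta(p_0)\|\le C\ell b^{-1/2}$. Induction using \eqref{eq:batch} and \eqref{eq:bias} now shows that, for $i=1,\dots,m$,
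\begin{equation}\label{eq:newton}
\|p_i-\xs\|\le C\ell(bQ^{i-1})^{-1/2}=o(\rho),\qquad\|\delta(p_i)\|\le C\ell^{-1}(bQ^i)^{-1/2}.
\end{equation}

\paragraph{Step 3 (Counting deployments).}
By Lemma~\ref{lem:stab}(ii), \eqref{eq:batch}, and \eqref{eq:newton},
\[
\res(p_m,y_m)\le b^{-(1+(m-1)\omega)/2+o(1)},\qquad\text{whereas}\qquad\rho_{j+1}=b^{-(1-\omega)(1+m\omega)/2+o(1)}.
\]
Since $(1-\omega)(1+m\omega)=1+(m-1)\omega-m\omega^2$, the next safeguard test is passed. Thus only finitely many restarts occur, and $x_t\to\xs$.

A cycle without a restart begins at the decision already in force, so it changes the decision at most $d+m$ times. If $n$ lies in cycle $j+1$, then $n\ge b_j$, and Lemma~\ref{lem:schedule} gives
\[
K_n\le(d+m)j+O(1)\le\frac{(d+m)\log\log n}{\log(1+m\omega)}+O(1).
\]
This proves (i).

\paragraph{Step 4 (Averaging).}
For a marked time $t$, let $\delta_t$ be the bias $\delta(x_t)$ in its cycle. By \eqref{eq:newton} and Lemma~\ref{lem:schedule}, we have $\delta_t=o(t^{-1/2})$ almost surely. We may write
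\[
\widehat R_n(x)=R(\xs)+v_n+\overline W_n(x-\xs),\qquad v_n=\frac1{|M_n|}\sum_{t\in M_n}(\xi_t+\delta_t),
\]
where $\overline W_n$ is the average of the matrices $\hW_t$. Almost surely, $\overline W_n\to W$ and the biases contribute $o(n^{-1/2})$ to $v_n$.

The variables $\xi_t'=\xi_t\mathbf 1_{\{\|x_t-\xs\|\le1\}}$ are martingale differences with $\EE\|\xi'_t\|^2\le4\sigma^2$. Almost surely, they equal $\xi_t$ for all large $t$. Since $x_t\to\xs$, Assumption~\ref{as:noise} shows that their conditional covariances tend to $\Sigma$ and that the conditional Lindeberg condition holds, both almost surely. The martingale central limit theorem \cite[Corollary~2.1.10]{Duflo} gives $\sqrt n\,\bar\xi_n\leadsto Z$.

The unmarked times up to $n$ form a deterministic set of size $o(n)$, so the sum of $\xi_t'$ over them has second moment $o(n)$. Hence $v_n=\bar\xi_n+o_\PP(n^{-1/2})$. Also, the series $\sum\xi'_t/(\sqrt t\log t)$ over marked times is an $L^2$-bounded martingale. Kronecker's lemma therefore gives $v_n=o(n^{-1/2}\log n)$ almost surely.

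For large $n$, apply Lemma~\ref{lem:stab}(i) to $A=\widehat R_n$, first with $x'=\xs$ and then with $x'=\cS(\bar\xi_n)$. We obtain
\[
\|\hx_n-\xs\|\le\tfrac2\mu\|v_n\|,\qquad
\|\hx_n-\cS(\bar\xi_n)\|\le\tfrac2\mu\Big(\|v_n-\bar\xi_n\|+\tfrac1\mu\|\overline W_n-W\|\,\|\bar\xi_n\|\Big).
\]
These bounds prove (ii) and (iii). If the Lipschitz map $\cS$ is directionally differentiable at zero, its difference quotients converge uniformly on compact sets. This gives the stated limits. \qed

\section{Optimality of the Deployment Count}\label{sec:lower}

The lower bound already holds for mean estimation with weak feedback.

\begin{definition}[Gaussian instance]
A \emph{Gaussian instance} is a problem with
\[
\X=[-1,1]^d,\qquad G(x,z)=x-z,\qquad\D_x=\mathsf N(F(x),I_d),
\]
where $F$ is $\frac14$-Lipschitz and $\sup_\X\|F\|\le\frac14$. In the H\"older case we require $\nabla F$ to be $(s-1)$-H\"older. In the affine case we require $F$ to be affine.
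\end{definition}

The equilibrium of a Gaussian instance is the fixed point of $F$, and it is interior. Assumptions~\ref{as:mean} and~\ref{as:noise} hold. When $s=2$ or $F$ is affine, so do all hypotheses of the central limit theorem in \cite{CDD}.

\begin{theorem}[Deployment optimality]\label{thm:lower}
For every $d\ge1$ and $\omega\in(0,\frac12]\cup\{1\}$, there is a probability distribution $\Pi$ on Gaussian instances such that the following hold for every procedure and $\Pi$-almost every instance.
\begin{enumerate}[label=(\roman*)]
\item \textbf{(Sharp constant)} If $n^{1/2-\varepsilon}\|\hx_n-\xs\|\to0$ in probability for every $\varepsilon>0$, then
\[
\PP\{K_n\ge(1-\varepsilon)\log_\kappa\log n\}\to1\qquad\text{for every }\varepsilon>0.
\]
\item \textbf{(Bounded gap)} Almost surely on the event that $\|\hx_n-\xs\|=O(n^{-1/2}\log^an)$ for some $a$, we have $K_n\ge\log_\kappa\log n-O(1)$.
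\end{enumerate}
\end{theorem}

The procedure may know $G$, the noise law, and $\Pi$. Part (i) applies to every procedure that satisfies a root-$n$ limit theorem, whatever its covariance. Algorithm~\ref{alg} meets the accuracy conditions of both parts.

\subsection{Random Distribution Maps}

Fix a smooth function $\chi\colon\R^d\to[0,1]$ that equals one on $[-2,2]^d$ and vanishes outside $[-3,3]^d$. Put $\psi_0=\chi$ and $\psi_i(y)=y_i\chi(y)$ for $1\le i\le d$. In the H\"older case, define the \emph{atoms}
\[
\phi_{j,a,i}(x)=w_j\psi_i\big(2^j(x-a)\big),\qquad w_j=\frac{w_0\,2^{-js}}{(j+1)^2},
\]
for $j\ge0$, $a\in2^{-j}\mathbb Z^d\cap\X$, and $0\le i\le d$. In the affine case, keep only the atoms with $j=0$ and $a=0$; on $\X$, these are $w_0$ times the constant and the coordinate functions. Let
\[
F=\sum_\iota\zeta_\iota\phi_\iota,\qquad\zeta_\iota\sim\mathsf N(0,I_d)\text{ independent}.
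\]
For small $w_0>0$, the event $\Omega$ that $F$ defines a Gaussian instance has positive probability (Appendix~\ref{app:lower}). We let $\Pi$ be the law of $F$ given $\Omega$.

Fix a procedure. By projecting its estimates, we may assume that $\hx_n\in\X$. In this subsection, probabilities refer to the joint law of the unconditioned coefficients, the seed, and the data.

A \emph{perturbation} is a finite real combination $f=\sum c_\iota\phi_\iota$, identified with its coefficient vector. We measure how visible it is at time $n$ by the norm
\[
\|f\|_n^2=\sum_\iota c_\iota^2+\sum_{t\le n}f(x_t)^2.
\]
The constant $1=\phi_{0,0,0}/w_0$ is a perturbation, with $\|1\|_n\le\sqrt{2n}$ for large $n$. We call an affine function $\lambda\colon\R^d\to\R$ \emph{normalized} if $\|\nabla\lambda\|=1$. The following lemma says that the data cannot place $\xs$ on a hyperplane more precisely than the remaining perturbations allow.

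\begin{lemma}[Anti-concentration]\label{lem:anti}
Let $f$ be an $\cF_n$-measurable perturbation supported on a deterministic finite set of atoms, and let $\lambda$ be an $\cF_n$-measurable normalized affine function. Then, for all $\varepsilon>0$,
\[
\PP\big(\Omega\cap\{|\lambda(\xs)|\,\|f\|_n<\varepsilon|f(\xs)|\}\big)\le2\varepsilon.
\]
\end{lemma}
\begin{proof}
Condition on $\cF_n$ and on the coefficients outside the given finite set. We may assume $f\ne0$. Each decision is a function of the seed and the earlier data. By Bayes' rule, the remaining coefficients therefore have density proportional to
\[
\exp\Big(-\tfrac12\sum_\iota\|\zeta_\iota\|^2-\tfrac12\sum_{t\le n}\|z_t-F(x_t)\|^2\Big).
\]
Let $v=\nabla\lambda$, and disintegrate this density along lines with direction $(c_\iota v)_\iota$. On such a line, $F=F_\theta:=F_0+\theta fv$, and $\theta$ is Gaussian with variance $\|f\|_n^{-2}$.

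Suppose that the event in the lemma occurs at both $\theta$ and $\theta'$, with fixed points $x$ and $x'$. Order them so that $|f(x')|\ge|f(x)|$, and put $\Delta=|\theta-\theta'|\,|f(x')|$. We have
\[
x-x'=F_\theta(x)-F_\theta(x')+(\theta-\theta')f(x')v.
\]
Since $F_\theta$ is $\frac14$-Lipschitz, this gives $\|x-x'\|\le\frac43\Delta$, and then $|\langle v,x-x'\rangle|\ge\frac23\Delta$. On the other hand,
\[
|\langle v,x-x'\rangle|=|\lambda(x)-\lambda(x')|<2\varepsilon|f(x')|/\|f\|_n.
\]
Hence the event confines $\theta$ to an interval of length $3\varepsilon/\|f\|_n$. Its probability is at most $3\varepsilon/\sqrt{2\pi}$.
\end{proof}

Next, a change of slope of size about $N^{-\omega/2}$ near the current estimate is invisible at time $N$, wherever the samples were drawn. The construction is in Appendix~\ref{app:lower}.

\begin{lemma}[Hidden slopes]\label{lem:slope}
For each $N\ge2$, there is an $\cF_N$-measurable space $V_N$ of perturbations that contains the constants, has dimension at most $d+2$, and is supported on a deterministic finite set of atoms. It has the following property. For every normalized affine $\lambda$ with a zero in $\X$, some $f\in V_N$ vanishes on $\X\cap\{\lambda=0\}$ and satisfies $\|f\|_0\le1$, $\sup_\X|f|\le CN^{-1/2}$, and
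\[
|f(x)|\ge\frac{c}{\log^2N}\min\big\{N^{-1/2},\,N^{-\omega/2}|\lambda(x)|\big\}
\]
for all $x\in\X$ with $\|x-\hx_N\|\le\frac12N^{-(1-\omega)/2}$.
\end{lemma}

Since $\kappa>1$, we can fix an integer $k_*\ge1$ with $1+\omega k_*\le\kappa^{k_*}$. For each nonempty set $P$ of at most $d$ points, choose measurably a normalized affine function $\lambda_P$ that vanishes on $P$.

\begin{lemma}[Typical paths]\label{lem:typical}
Almost surely on $\Omega$, the following hold for all sufficiently large powers of two $n$.
\begin{enumerate}[label=(\roman*)]
\item For every power of two $N\in[2,n]$ and every $f\in V_N$,
\[
|f(\xs)|\le(\log n)^4\,\|\hx_n-\xs\|\,\|f\|_n.
\]
\item If $P$ consists of at most $d$ decisions from the last $k_*$ runs of $x_1,\dots,x_{n+1}$, then
\[
|\lambda_P(\xs)|\ge n^{-1/2}(\log n)^{-3}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), apply Lemma~\ref{lem:anti} with $\lambda(x)=\langle e_1,x-\hx_n\rangle$ and $\varepsilon=(\log n)^{-3}$ to each member of a $\|\cdot\|_n$-orthonormal basis of each $V_N$. This takes $O(\log n)$ applications, and Cauchy--Schwarz extends the bound from the basis to the space. For (ii), apply the lemma with $f=1$ and $\varepsilon=(\log n)^{-2}$ to each of the at most $2^{k_*}$ sets $P$, which are $\cF_n$-measurable. The total failure probability is $O((\log n)^{-2})$. This is summable over powers of two, so the Borel--Cantelli lemma applies.
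\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

By Fubini's theorem, for $\Pi$-almost every instance the conclusions of Lemma~\ref{lem:typical} hold almost surely. Fix such an instance. The core of the proof is a deterministic bound on how far a few consecutive runs can advance time. Set
\[
C_0=6k_*^2+1/\omega,\qquad C_1=\kappa^{k_*}+2.
\]

\begin{lemma}[Progress of a block]\label{lem:block}
On a path as in Lemma~\ref{lem:typical}, the following holds for all sufficiently large integers $h$. Let $L=2^h$, and let $T$ be an integer with $C_0\le u:=\log_LT\le h$. Suppose that
\begin{equation}\label{eq:accurate}
\|\hx_n-\xs\|\le L^{1/8}n^{-1/2}\qquad\text{for all }n=L^i\text{ with }i\in\{1,\dots,\lfloor C_1u\rfloor\}.
\end{equation}
Then there is a time $T'>T$ such that $r:=K_{T'}-K_T$ lies in $\{1,\dots,k_*\}$ and
\[
\log_LT'\le\kappa^ru+C_0.
\]
\end{lemma}
\begin{proof}
Call the times in \eqref{eq:accurate} \emph{grid times}. Let $\bar n$ be the largest grid time, and let $N$ be the largest one not exceeding $T$. Since $\log\bar n=O(h^2)$, every fixed power of $\log\bar n$ is $L^{o(1)}$. Lemma~\ref{lem:typical}(i) and \eqref{eq:accurate} thus give
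\begin{equation}\label{eq:eval}
|f(\xs)|\le L^{1/4}n^{-1/2}\|f\|_n\qquad\text{for all }f\in V_N\text{ and all grid times }n\ge N.
\end{equation}
Also $N\ge L^{1/\omega}$, so \eqref{eq:accurate} gives $\|\hx_N-\xs\|\le\frac12N^{-(1-\omega)/2}$. Hence Lemma~\ref{lem:slope} applies at $x=\xs$.

Put $T_0=T$. Let $T_k$ be the first $t>T_{k-1}$ such that $x_{t+1}\ne x_t$ or $t=\bar n$. We refer to $(T_{k-1},T_k]$ as run $k$, and write $p_k$ for its decision and $u_k=\log_LT_k$. Call the run \emph{long} if $u_k-u_{k-1}\ge2$, and \emph{short} otherwise. Stop at the first index $r$ at which $d$ short runs have occurred, or $r=k_*$, or $T_r=\bar n$. For a long run $k$, let $n_k$ be the largest grid time not exceeding $T_k$. Then
\[
LT_{k-1}\le n_k\le T_k<Ln_k.
\]

\emph{Step 1: long runs reveal little.} We claim that every long run $i$ and every $f\in V_N$ satisfy
\begin{equation}\label{eq:long}
\|f\|_{T_i}\le L\|f\|_{T_{i-1}}+2\sqrt{T_i}\,|f(\xs)|.
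\end{equation}
The perturbation $g=f-f(p_i)\cdot1$ lies in $V_N$ and vanishes at $p_i$. Therefore
\[
\|g\|_{n_i}=\|g\|_{T_{i-1}}\le\|f\|_{T_{i-1}}+\sqrt{2T_{i-1}}\,|f(p_i)|.
\]
Applying \eqref{eq:eval} to $g$ at time $n_i$ gives
\[
|f(\xs)-f(p_i)|\le L^{1/4}n_i^{-1/2}\|f\|_{T_{i-1}}+\sqrt2\,L^{-1/4}|f(p_i)|.
\]
For large $L$, the last coefficient is at most $\frac12$. It follows that
\[
|f(p_i)|\le2|f(\xs)|+2L^{1/4}n_i^{-1/2}\|f\|_{T_{i-1}}.
\]
Substitute this into $\|f\|_{T_i}\le\|f\|_{T_{i-1}}+\sqrt{T_i}\,|f(p_i)|$. Since $1+2L^{3/4}\le L$, we obtain \eqref{eq:long}.

\emph{Step 2: the length of a long run.} Fix a long run $k\le r$. At most $d-1$ short runs precede it. Let $P$ consist of their decisions together with $p_k$. The first grid time $n'\ge T_{k-1}$ satisfies $n'<LT_{k-1}<T_k$, so time $n'+1$ lies in run $k$. Lemma~\ref{lem:typical}(ii) at time $n'$ gives
\[
|\lambda_P(\xs)|\ge L^{-3/4}T_{k-1}^{-1/2}.
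\]
Let $f$ be the perturbation that Lemma~\ref{lem:slope} provides for $\lambda_P$. Since $N\le T_{k-1}$ and $T<LN$, it satisfies
\[
D:=N^{\omega/2}\sqrt{T_{k-1}}\,|f(\xs)|\ge L^{-1},\qquad\|f\|_{T_0}\le1+C\sqrt L\le L^2D.
\]
The norm of $f$ does not change during the short runs before $k$, because $f$ vanishes on $P$. During a long run $i<k$, inequality \eqref{eq:long} gives $\|f\|_{T_i}\le L\|f\|_{T_{i-1}}+2D$. By induction, $\|f\|_{T_{k-1}}\le L^{2k}D$. As $f(p_k)=0$, the same bound holds for $\|f\|_{n_k}$.

Now apply \eqref{eq:eval} at time $n_k$ and divide by $|f(\xs)|>0$. This gives $\sqrt{n_k}\le L^{2k+1/4}N^{\omega/2}\sqrt{T_{k-1}}$. Using $T_k<Ln_k$ and $N\le T$, we conclude that
\[
u_k\le u_{k-1}+\omega u+6k_*.
\]

\emph{Step 3: summing over the block.} Suppose that $m'$ of the $r$ runs are long. Then
\[
u_r\le(1+m'\omega)u+6k_*^2.
\]
The right side is at most $(\kappa^{k_*}+1)u<\lfloor C_1u\rfloor$. Thus $T_r<\bar n$, and so $K_{T_r}-K_T=r$. By the stopping rule, either $r=k_*$ or $r=d+m'$. In the first case, $1+m'\omega\le\kappa^r$ by the choice of $k_*$. In the second, the same bound follows from \eqref{eq:kappa}. We may therefore take $T'=T_r$.
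\end{proof}

\paragraph{Proof of (i).}
Fix an integer $I\ge C_0$ and put $\tilde\kappa=\kappa(1+C_0/I)$. Call an integer $j\ge0$ \emph{good} if the inequality in \eqref{eq:accurate} holds with $L=2^{2^j}$ for all $1\le i\le2C_1I$, and \emph{bad} otherwise. Only boundedly many times are involved, and $L^{1/8}=n^{1/(8i)}$ at $n=L^i$. The hypothesis therefore gives $\PP\{j\text{ is bad}\}\to0$. By Markov's inequality, the number $Y_n$ of bad $j\le\log_2\log_2n$ is $o_\PP(\log\log n)$.

We build an increasing chain of times, starting from a sufficiently large time that depends on the path but not on $n$. Given the current time $T$, define $j$ by $I2^j\le\log_2T<I2^{j+1}$. If $j$ is good, apply Lemma~\ref{lem:block} with $h=2^j$ and move to $T'$. Since $u\ge I$, this step satisfies
\[
\log T'\le\tilde\kappa^{\,K_{T'}-K_T}\log T.
\]
If $j$ is bad, move to $T^2$. This doubles $\log T$ and increases $j$ by one, so each bad index is used at most once.

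Follow the chain until it first reaches or passes $n$. The increments of $K$ over its good steps sum to at most $K_n+k_*$. Hence
\[
\log\log n\le(K_n+k_*)\log\tilde\kappa+Y_n\log2+O(1)\qquad\text{almost surely}.
\]
Since $\tilde\kappa\to\kappa$ as $I\to\infty$, this proves (i).

\paragraph{Proof of (ii).}
Consider a path as in Lemma~\ref{lem:typical} with the stated accuracy. For a large time $T$, put $H=\sqrt{\log_2T}$ and $h=\lceil H\rceil$. Then $C_0\le u\le h$. Condition \eqref{eq:accurate} holds because $\log n=O(h^2)$ at grid times. Lemma~\ref{lem:block} yields a time $T'$ for which $H'=\sqrt{\log_2T'}$ satisfies
\[
H'^2\le\kappa^rH^2+2C_0H,\qquad\text{and hence}\qquad\kappa^{-K_{T'}/2}H'\le\kappa^{-K_T/2}H+C_0\kappa^{-K_{T'}/2}.
\]
Iterate this step. The count $K_T$ increases strictly along the resulting chain, so the additive terms are summable. Thus $\log T=O(\kappa^{K_T})$ along the chain. Every large $n$ lies between consecutive members $T\le n<T'$, and then $K_{T'}\le K_n+k_*$. Therefore $\log n=O(\kappa^{K_n})$, which is (ii). \qed

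\appendix

\section{Proofs Deferred from Sections~\ref{sec:background} and~\ref{sec:upper}}\label{app:upper}

\subsection{Proof of Lemma~\ref{lem:stab}}
(i) Let $x=\Sol(A)$. Then $\langle A(x),x'-x\rangle\ge0$ and $\langle A'(x'),x-x'\rangle\ge0$. Consequently,
\[
\mu'\|x'-x\|^2\le\langle A(x')-A(x),x'-x\rangle\le\langle A(x')-A'(x'),x'-x\rangle,
\]
and Cauchy--Schwarz gives the claim.

(ii) The function $p\mapsto\res(p,R(p))$ is Lipschitz and vanishes at $\xs$, which gives the upper bound. The point $p'=\proj(p-R(p))$ solves the variational inequality for $A'(x)=R(p)+x-p$. Part (i) with $A=R$ gives $\|p'-\xs\|\le(1+\Lambda)\|p'-p\|/\mu$. The lower bound follows from the triangle inequality.

(iii) For $q,q'\in\X$, apply strong monotonicity to $\xs+t(q-\xs)$ and $\xs+t(q'-\xs)$, divide by $t^2$, and let $t\downarrow0$. This proves the claim for $v=q-q'$. These differences fill a neighborhood of zero. \qed

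\subsection{Proof of Lemma~\ref{lem:schedule}}
Since $b_j\to\infty$, for large $j$ the second term in the definition of $b_{j+1}$ is the larger one. Thus $b_{j+1}\le b_jQ_j^m$ and
\[
\ell_{j+1}=(1+m\omega)\ell_j\big(1+O(\ell_j^{-1}\log\ell_j)\big).
\]
It follows that $\ell_j$ grows geometrically, so the relative errors are summable. This gives the formulas for $\log\ell_j$ and $b_{j+1}$.

Cycle $j$ has $(d+2)b_j$ unmarked times and $\sum_{i=1}^mb_jQ_j^i$ marked times. By geometric growth, the cycles before $j$ have total length $O(b_{j-1}Q_{j-1}^m)=O(b_j\ell_j)=o(b_jQ_j)$. This gives the bound on $t$. Finally, if $n$ lies in cycle $j+1$, then $n\ge b_jQ_j^m$. The number of unmarked times up to $n$ is then $O(b_{j+1})=O(n/\ell_j)$. \qed

\subsection{Proof of Lemma~\ref{lem:errors}}
By the conditional Chebyshev inequality, each of the $d+m+1$ calls to $\Mean$ in cycle $j$ violates \eqref{eq:batch} with probability at most $\sigma^2/\ell_j^2$.

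Consider a restart with step size $\eta=\ell^2/b$. The projection is nonexpansive and $\xs=\proj(\xs-\eta R(\xs))$. Hence each step satisfies
\[
\EE\big[\|x_{t+1}-\xs\|^2\mid\cF_{t-1}\big]\le\big(1-2\mu\eta+(\Lambda^2+2\sigma^2)\eta^2\big)\|x_t-\xs\|^2+2\sigma^2\eta^2.
\]
For large $j$, the conditional mean squared error after $b$ steps is therefore at most
\[
e^{-\mu\ell^2}\|q_0-\xs\|^2+2\sigma^2\eta/\mu=O(\ell^2/b).
\]
So a restart occurs and ends farther than $\rho_j$ from $\xs$ with probability $O(\ell_j^4b_j^{-\omega})$. Both failure probabilities are summable by Lemma~\ref{lem:schedule}, and the Borel--Cantelli lemma applies. \qed

\section{Proofs Deferred from Section~\ref{sec:lower}}\label{app:lower}

\subsection{The Event $\Omega$ Has Positive Probability}
The affine case is immediate. In the H\"older case, let $F^{(j)}$ be the contribution of level $j$ to $F$, and let $Z_j$ be the largest norm of a coefficient at that level. There are $O(2^{jd})$ such coefficients, so $\EE Z_j\le C\sqrt{j+1}$. The supports at one level have bounded overlap. Hence the derivatives of $F^{(j)}$ of order $k\le2$ are bounded by $Cw_j2^{jk}Z_j$. Interpolation gives $\|F^{(j)}\|_{C^{1,s-1}}\le Cw_j2^{js}Z_j$, and so
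\[
\EE\sum_j\|F^{(j)}\|_{C^{1,s-1}}\le Cw_0\sum_j(j+1)^{-3/2}.
\]
Thus the series for $F$ converges in $C^{1,s-1}$ almost surely. Markov's inequality gives $\PP(\Omega)\ge\frac12$ for small $w_0$.

\subsection{Proof of Lemma~\ref{lem:slope}}
In the affine case, let $V_N$ be the span of all atoms. Since $|\lambda|\le2\sqrt d$ on $\X$, the function $f=cN^{-1/2}\lambda$ has the required properties for a small constant $c$.

In the H\"older case, choose $j\ge1$ with $N^{1/(2s)}\le2^j<2N^{1/(2s)}$. Let $a$ be a point of $2^{-j}\mathbb Z^d\cap\X$ nearest to $\hx_N$, with ties broken in a fixed order. Let $V_N$ be spanned by the constant and by $\phi_{j,a,0},\dots,\phi_{j,a,d}$. Given $\lambda$, set
\[
f(x)=\frac{w_j\,2^j\lambda(x)\,\chi\big(2^j(x-a)\big)}{1+2^j|\lambda(a)|}.
\]
We have $2^j\lambda(x)=2^j\lambda(a)+\langle\nabla\lambda,2^j(x-a)\rangle$. So $f$ lies in $V_N$, with coefficient vector $(2^j\lambda(a),\nabla\lambda)/(1+2^j|\lambda(a)|)$ of norm at most one. In particular, $\sup|f|\le Cw_j\le CN^{-1/2}$.

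Recall that $1-\omega=1/s$. If $\|x-\hx_N\|\le\frac12N^{-1/(2s)}$, then $2^j\|x-a\|_\infty\le\frac32$, so the cutoff equals one at $x$. With $y=2^j|\lambda(x)|$, we obtain
\[
|f(x)|\ge\frac{w_j\,y}{1+2\sqrt d+y}\ge cw_j\min\{1,y\}.
\]
The claim follows from $w_j\ge cN^{-1/2}/\log^2N$ and $2^jw_j\ge cN^{-\omega/2}/\log^2N$. \qed

\begin{thebibliography}{99}\small
\bibitem{Brent} R. P. Brent. Some efficient algorithms for solving systems of nonlinear equations. \emph{SIAM J. Numer. Anal.}, 10:327--344, 1973.
\bibitem{BWW} R. Brent, S. Winograd, and P. Wolfe. Optimal iterative processes for root-finding. \emph{Numer. Math.}, 20, 1973.
\bibitem{CDS} N. Cesa-Bianchi, O. Dekel, and O. Shamir. Online learning with switching costs and other adaptive adversaries. \emph{NeurIPS}, 2013.
\bibitem{CDD} J. Cutler, M. D\'iaz, and D. Drusvyatskiy. Stochastic approximation with decision-dependent distributions: asymptotic normality and optimality. \emph{J. Mach. Learn. Res.}, 25, 2024. arXiv:2207.04173.
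\bibitem{DDJ} D. Davis, D. Drusvyatskiy, and L. Jiang. Asymptotic normality and optimality in nonsmooth stochastic approximation. arXiv:2301.06632, 2023.
\bibitem{DX} D. Drusvyatskiy and L. Xiao. Stochastic optimization with decision-dependent distributions. \emph{Math. Oper. Res.}, 48, 2023.
\bibitem{DR} J. Duchi and F. Ruan. Asymptotic optimality in stochastic optimization. \emph{Ann. Statist.}, 49, 2021.
\bibitem{Duflo} M. Duflo. \emph{Random Iterative Models}. Springer, 1997.
\bibitem{FP} G. Farina and J. C. Perdomo. Stabilizing performative feedback loops with minimal model deployments. arXiv:2609.14065, 2026.
\bibitem{Gao} T. Gao, G. G. Wen, H. Zhong, L. Lei, W. Su, and Z. Deng. Statistical inference under performativity: from policy feedback to self-evolving systems. arXiv:2611.00438, 2026.
\bibitem{Josephy} N. H. Josephy. Newton's method for generalized equations. Technical report, University of Wisconsin--Madison, 1979.
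\bibitem{KR} A. J. King and R. T. Rockafellar. Asymptotic theory for solutions in statistical estimation and stochastic programming. \emph{Math. Oper. Res.}, 18, 1993.
\bibitem{MPZH} C. Mendler-D\"unner, J. C. Perdomo, T. Zrnic, and M. Hardt. Stochastic optimization for performative prediction. \emph{NeurIPS}, 2020.
\bibitem{NRW} E. Novak, K. Ritter, and H. Wo\'zniakowski. Average-case optimality of a hybrid secant-bisection method. \emph{Math. Comp.}, 64:1517--1539, 1995.
\bibitem{OR} J. M. Ortega and W. C. Rheinboldt. \emph{Iterative Solution of Nonlinear Equations in Several Variables}. Academic Press, 1970.
\bibitem{PZMH} J. C. Perdomo, T. Zrnic, C. Mendler-D\"unner, and M. Hardt. Performative prediction. \emph{ICML}, 2020.
\bibitem{PJ} B. T. Polyak and A. B. Juditsky. Acceleration of stochastic approximation by averaging. \emph{SIAM J. Control Optim.}, 30, 1992.
\bibitem{Ruppert} D. Ruppert. A Newton--Raphson version of the multivariate Robbins--Monro procedure. \emph{Ann. Statist.}, 13, 1985.
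\bibitem{Shamanskii} V. E. Shamanskii. A modification of Newton's method. \emph{Ukrainian Math. J.}, 19, 1967.
\bibitem{vdV} A. W. van der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.
\bibitem{Venter} J. H. Venter. An extension of the Robbins--Monro procedure. \emph{Ann. Math. Statist.}, 38, 1967.
\bibitem{ZHZ} Z. Zhang, X. Hou, and L. Zhang. Unified inference framework for single and multi-player performative prediction: method and asymptotic optimality. arXiv:2602.03049, 2026.
\end{thebibliography}

\end{document}
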